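# Deterministic and Nonblocking Range Control of Discrete Event Systems under Cyber Attacks: The Role of Transitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Wang, Chen, and Yin characterized the languages that a deterministic or nonblocking supervisor can achieve exactly under the ALTER attack model. This paper replaces the single target by a required language and a legal language, both regular and prefix-closed. We give a necessary and sufficient condition for a deterministic supervisor to exist between the two. We then fix an attack repertoire, which assigns a regular attack language to each of finitely many events, and let the plant vary. The plant may have further events. Two strings are confusable if they can yield the same observation. We prove that deterministic range control is decidable if and only if confusability is transitive. The same holds for nonblocking range control, provided that every symbol in an attack string is by itself a possible report of some event. This proviso holds whenever the attacker may refrain from attacking. In these decidable cases, every solvable instance has a computable finite-state solution. For every nontransitive repertoire, the two problems are $\Pi^0_1$-complete and $\Sigma^1_1$-complete, respectively, and the existence of a finite-state solution is undecidable, even with all events observable and no actuator attacks.

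**Index Terms.** Cyber-attacks, discrete event systems, deterministic control, nonblocking control, range control, decidability.

## I. Introduction

A cyber-physical system depends on the messages exchanged between its plant and its controller. An attacker who edits these messages can influence what the plant does. A strong form of protection is to make the set of closed-loop behaviors independent of the attacker's choices. For discrete event systems (DES), this is called deterministic supervisory control.

A designer seldom knows in advance which closed-loop behavior is achievable. What is usually known is what the system must be able to do and what it must never do. Finding a supervisor between these bounds is the range control problem. We first review the closest work.

In [1], observability is introduced, and range control without attacks is treated through infimal superlanguages. In [2], tree automata are used to synthesize controllers under partial observation for a broad class of specifications, including nonblockingness.

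In [3], the maximal and minimal languages of a supervisor under sensor attacks are defined, and conditions are given for both to equal a prescribed language. In [4], the existence of a nonblocking supervisor resilient to smart sensor attacks is shown to be decidable. That problem does not require the closed-loop language to be independent of the attack.

In the ALTER (Attack Language for Transition-basEd Replacement) model [5], a transition may be reported as any string in its attack language. A supervisor then has a large language and a small language. The achievable large languages are characterized in [5]. The achievable small languages are characterized in [6], which also studies infimal superlanguages. In [7], a test for the condition of [5] is given, together with a method for finding a sublanguage that satisfies it.

Lin, Wang, Chen, and Yin [8] prove that both languages can be made equal to $J$ exactly when $J$ is CA-D-controllable and CA-D-observable. They derive a corresponding theorem for nonblocking control, and leave open what to do when the conditions fail.

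In [9], games in which two players must agree on a decision are shown to be undecidable, because chains of indistinguishable plays can simulate a linear bounded automaton. In [10], the existence of strategies obeying uniformity constraints over a rational relation is shown to be undecidable in general.

This paper addresses the question left open in [8]. Its contributions are as follows.

1. We extend the existence theorem of [8] from one language to a range, for all ALTER attacks with nonempty regular attack languages (Theorem 1).
2. We solve nonblocking range control for every event-based repertoire that is transitive and *plain*, meaning that each symbol in an attack string is by itself a possible report. Finite-state supervisors suffice (Theorem 2). This covers attacks that no observation mask describes.
3. We show that every nontransitive repertoire makes both problems undecidable, and we determine their exact degrees (Theorem 3). This gives a dichotomy for deterministic control under all repertoires, and for nonblocking control under all plain ones (Theorem 4).

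Theorem 1 adapts the standard method of [1], [6]; the main work lies in Theorems 2 and 3. The use of chains in Theorem 3 comes from [9]. Other borrowed ideas are credited where they are used.

Section II gives the model. Sections III and IV treat deterministic and nonblocking control. Section V determines when the existence of a supervisor can be checked. Section VI gives examples.

## II. Discrete Event Systems under Cyber-Attacks

The plant is a finite deterministic automaton $G=(X,\Sigma,\xi,x_0,X_m)$, with generated language $L(G)$ and marked language $L_m(G)$. The uncontrollable and observable events form the sets $\Sigma_{uc}$ and $\Sigma_o$. The set $\Sigma_c^a$ contains the controllable events that an attacker can enable or disable. Put $U=\Sigma_{uc}\cup\Sigma_c^a$. We write $\overline{L}$ for the prefix closure of $L$, call $L$ *closed* if $L=\overline L$, and write $\Sigma^{\le k}$ for the strings of length at most $k$.

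Each transition $tr$ has a nonempty regular language $A_{tr}\subseteq\Sigma_o^*$ of possible reports. It is $\{\varepsilon\}$ for an unobservable event, and $\{\sigma\}$ for an observable event $\sigma$ that is not attacked. For $w\in L(G)$, the set $\Phi(w)$ of possible observations is the concatenation of these languages along the path of $w$. Since $\Phi$ is a finite-state transduction, images and inverse images of regular languages under $\Phi$ are effectively regular.

A supervisor is a map $\mathcal S:\Sigma_o^*\to2^\Sigma$ with $\Sigma_{uc}\subseteq\mathcal S(v)$ for all $v$. Its large language $L_a$ and small language $L_r$ are sublanguages of $L(G)$ containing $\varepsilon$. For $w\sigma\in L(G)$, they are given by [8]

$$
\begin{aligned}
w\sigma\in L_a&\iff w\in L_a\wedge\big(\sigma\in U\vee(\exists v\in\Phi(w))\,\sigma\in\mathcal S(v)\big),\\
w\sigma\in L_r&\iff w\in L_r\wedge\sigma\notin\Sigma_c^a\wedge(\forall v\in\Phi(w))\,\sigma\in\mathcal S(v).
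\end{aligned}
$$

Clearly $L_r\subseteq L_a$.

**Definition 1.** A supervisor is *deterministic*, with language $J$, if $L_a=L_r=J$. It is *nonblocking* if, in addition, $J=\overline{J\cap L_m(G)}$. It is *finite-state* if $\{v:\sigma\in\mathcal S(v)\}$ is regular for each $\sigma$.

By [8, Theorem 2], this notion of nonblocking is the one used in [8].

**Definition 2.** Strings $w,w'$ are *confusable*, written $w\sim w'$, if $\Phi(w)\cap\Phi(w')\neq\emptyset$.

Confusability is reflexive and symmetric. For a closed $J\subseteq L(G)$, consider the following conditions.

- **(C)** $JU\cap L(G)\subseteq J$.
- **(A)** $J\subseteq(\Sigma-\Sigma_c^a)^*$.
- **(O)** If $w\in J$, $w\sim w'$, $w'\sigma\in J$, and $w\sigma\in L(G)$, then $w\sigma\in J$.

In [8], (C) and (A) together are called CA-D-controllability, and (O) is called CA-D-observability.

Let $J_r\subseteq J_a\subseteq L(G)$ be nonempty closed regular languages. The *deterministic range problem* (DRP) asks whether some deterministic supervisor has a language $J$ with

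$$J_r\subseteq J\subseteq J_a.$$

The *nonblocking range problem* (NRP) asks the same of a nonblocking supervisor. The language $J$ need not be regular. We write $J_a^0=J_a\cap(\Sigma-\Sigma_c^a)^*$.

To classify attacks, we describe them independently of the plant.

**Definition 3.** A *repertoire* $\mathbb A$ consists of a finite alphabet $\Lambda$ and a nonempty regular language $A_\sigma\subseteq\Lambda^*$ for each $\sigma\in\Lambda$. A plant is *under* $\mathbb A$ if $\Lambda\subseteq\Sigma_o$, every transition labeled $\sigma\in\Lambda$ has the language $A_\sigma$, and no event outside $\Lambda$ suffers sensor attacks.

The remaining events and the sets $\Sigma_{uc}$ and $\Sigma_c^a$ are arbitrary and belong to the input. Under a repertoire, $\Phi$ and $\sim$ are defined on all of $\Sigma^*$, and $\Phi(ww')=\Phi(w)\Phi(w')$.

**Definition 4.** A repertoire is *transitive* if $\sim$ is transitive on $\Lambda^*$. It is *plain* if every symbol $\alpha$ that occurs in a string of some $A_\sigma$ satisfies $\alpha\in A_\tau$ for some $\tau$.

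A repertoire is plain if $\sigma\in A_\sigma$ for all $\sigma$. It is also plain if it only deletes events or replaces them by single events.

We will use the following *block rule*. Erase the unobservable events from two strings. The strings are confusable exactly when they have the same sequence of events outside $\Lambda$, and the corresponding, possibly empty, $\Lambda$-blocks delimited by these events are confusable. This holds because observable events outside $\Lambda$ can be neither altered nor forged. In particular, transitivity on $\Lambda^*$ implies transitivity on $\Sigma^*$.

## III. Deterministic Supervisory Control within a Range

In this section, the attack languages may depend on transitions. For a family $W=(W_\sigma)_{\sigma\in\Sigma}$ of languages, define

$$\operatorname{gen}(W)=\{w\in L(G): u\in W_\sigma\text{ for every prefix }u\sigma\text{ of }w\text{ with }\sigma\notin U\}.$$

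This language is nonempty and closed, and it satisfies (C). It is effectively regular if all $W_\sigma$ are. For a closed $J\subseteq L(G)$, let

$$T(J)=\operatorname{gen}(W),\qquad W_\sigma=\{w:(\exists w'\sim w)\ w'\sigma\in J\}.$$

The operator $T$ is monotone, effectively preserves regularity, and satisfies $J\subseteq T(J)$.

**Proposition 1.** A nonempty closed $J\subseteq L(G)$ satisfies (C) and (O) if and only if $T(J)=J$.

*Proof.* (IF) Condition (C) holds for $T(J)$. The hypotheses of (O) give $w\in T(J)\cap W_\sigma$, so $w\sigma\in T(J)=J$.

(ONLY IF) We prove $T(J)\subseteq J$ by induction on length. We have $\varepsilon\in J$. If $w\sigma\in T(J)$, then $w\in J$ by induction. Apply (C) if $\sigma\in U$, and (O) otherwise. ∎

The first assertion below is the existence statement of [8, Theorem 1]. We include a proof because we need it for nonregular languages.

**Proposition 2.** A nonempty closed $J\subseteq L(G)$ is the language of a deterministic supervisor if and only if it satisfies (C), (A), and (O). The supervisor can be chosen finite-state if and only if $J$ is also regular.

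*Proof.* (IF) Let $\mathcal S(v)$ consist of $\Sigma_{uc}$ and all $\sigma$ such that $v\in\Phi(w')$ for some $w'\sigma\in J$. Then $L_a=T(J)=J$, and (A) gives $J\subseteq L_r$ by induction on length. If $J$ is regular, then $\mathcal S$ is finite-state.

(ONLY IF) Every large language satisfies (C), and every small language satisfies (A). Under the hypotheses of (O), choose $v\in\Phi(w)\cap\Phi(w')$. From $w'\sigma\in L_r$ we get $\sigma\in\mathcal S(v)$, so $w\sigma\in L_a$. Finally, $L_a=\operatorname{gen}(W)$, where $W_\sigma$ is the inverse image of $\{v:\sigma\in\mathcal S(v)\}$. Hence $L_a$ is regular if $\mathcal S$ is finite-state. ∎

The following theorem gives the existence condition for a range.

**Theorem 1 (Existence of a Deterministic Supervisor).** Let $J_r^\downarrow=\bigcup_{k\ge0}T^k(J_r)$. The DRP is solvable if and only if

$$J_r^\downarrow\subseteq J_a^0,$$

and $J_r^\downarrow$ is then the least solution language. If $\sim$ is transitive on $L(G)$, then $J_r^\downarrow=T(J_r)$. In that case the condition is decidable, and a finite-state solution can be computed when it holds.

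*Proof.* The languages $T^k(J_r)$ increase. Any instance of the hypotheses of (C) or (O) in $J_r^\downarrow$ already holds in some $T^k(J_r)$, and its conclusion holds in $T^{k+1}(J_r)$. Thus $J_r^\downarrow$ satisfies both conditions. By Proposition 1 and monotonicity, it lies in every closed superlanguage of $J_r$ that satisfies them. Proposition 2 gives the first assertion.

Suppose that $\sim$ is transitive. The sets $W_\sigma$ defining $T(J_r)$ are then unions of $\sim$-classes, so $T(J_r)$ satisfies (O). It is therefore a fixed point of $T$, and it is effectively regular. ∎

For $J_r=J_a$, this condition is that of [8, Theorem 1].

## IV. Nonblocking Supervisory Control within a Range

The least solution of the DRP may block when a larger solution does not. We must therefore search among all control policies that are constant on confusable strings.

Throughout this section, the plant is under a transitive plain repertoire. Then $\sim$ is a congruence, and $M=\Sigma^*/{\sim}$ is a monoid. We show that $M$ is sufficiently like a tree for the search to be effective.

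Write $[w]$ for the class of $w$, $1$ for $[\varepsilon]$, and $mw$ for $m[w]$. An element $p$ is a *left factor* of $t$ if $t\in pM$. The *level* $\ell(m)$ is the length of a shortest representative of $m$. Such a representative is a *geodesic*, and its prefixes are geodesics too.

Let $\operatorname{sat}(L)$ be the union of the classes that meet $L$. It is the inverse image of $\Phi(L)$, so it is effectively regular when $L$ is. We can therefore compute $K\ge1$ such that each class $[\tau]$, for $\tau\in\Sigma\cup\{\varepsilon\}$, is accepted by a deterministic automaton with at most $K$ states.

By plainness, for each symbol $\alpha$ that occurs in observations we can choose an event $g(\alpha)$ with $\alpha\in\Phi(g(\alpha))$. Extend $g$ to strings. Since $y\in\Phi(g(y))$,

$$y\in\Phi(w)\ \Longrightarrow\ g(y)\sim w.\tag{1}$$

The first property below is known as equidivisibility [11].

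**Proposition 3.**

- **(a)** If $ab=a'b'$ in $M$, there is $z\in M$ such that either $a'=az$ and $b=zb'$, or $a=a'z$ and $b'=zb$.
- **(b)** Let $p$ be a left factor of $[\tau]$, where $\tau\in\Sigma\cup\{\varepsilon\}$. Then $[\tau]\in p\Sigma^{\le K}$. Hence $\ell(m\tau)\le\ell(mp)+K$ for all $m$.
- **(c)** If $[w]=mt$, there are a prefix $w_1$ of $w$ and a left factor $s$ of $t$ such that $[w_1]=ms\in m\Sigma^{\le K}$.
- **(d)** The congruence $\sim$ is generated by the pairs $(u,\sigma)$ with $\sigma\in\Sigma$ and $u\sim\sigma$.

*Proof.* (a) Choose representatives of the four elements, and a common observation of the two products. This observation factors as $y_ay_b=y_{a'}y_{b'}$. By symmetry, assume $y_{a'}=y_ay$ and $y_b=yy_{b'}$. By (1), $z=[g(y)]$ works.

(b) A representative of $p$ takes the automaton for $[\tau]$ to a state from which an accepting state is reachable. At most $K$ further events are needed.

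(c) Use induction on $|w|$. If $w=\varepsilon$, then $m$ is a left factor of $1$; take $s=t$ and apply (b). Otherwise write $w=w'\sigma$ and apply (a) to $[w'][\sigma]=mt$. If $[w']=mz$ and $t=z\sigma$, apply the induction hypothesis to $w'$. If $m=[w']z$ and $[\sigma]=zt$, take $w_1=w$ and $s=t$. Then (b) gives $[w]\in[w']z\Sigma^{\le K}=m\Sigma^{\le K}$.

(d) Let $y\in\Phi(w)\cap\Phi(w')$. Split $y$ into the reports of the events of $w$. Applying (1) to each report shows that the stated pairs transform $w$ into $g(y)$. The same holds for $w'$. ∎

By (a), a left factor of $t\tau$ is either a left factor of $t$, or equal to $tp$ for a left factor $p$ of $[\tau]$.

We next decompose $M$ by levels, in the manner of Muller and Schupp [12]. Put $d=K+1$ and $C=4K+2$.

**Definition 5.** For $k\in\{0,d,2d,\dots\}$, a *$k$-region* is a connected component of the undirected graph on $\{m:\ell(m)\ge k\}$ that joins $m$ and $m\sigma$ whenever both are vertices. The *bag* of a $k$-region $D$ is

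$$\operatorname{bag}(D)=\{n\tau:n\in D,\ \tau\in\Sigma\cup\{\varepsilon\},\ \ell(n\tau)\le k+d\}.$$

The only $0$-region is $M$. For $k>0$, let $D^-$ be the $(k-d)$-region containing $D$. A region is always considered together with its index $k$.

**Proposition 4.** For every $k$-region $D$ with $k>0$, there is $m\in\operatorname{bag}(D^-)$ with $\operatorname{bag}(D)\subseteq m\Sigma^{\le C}$.

*Proof.* Choose $n_0\in D$ and a geodesic for it. Let $m$ be the class of its prefix of length $k-d$. The rest of the geodesic connects $m$ to $n_0$ at levels at least $k-d$. Thus $m\in D^-$, and so $m\in\operatorname{bag}(D^-)$.

Call $t\in M$ *high* if $\ell(mp)\ge k-d-K$ for every left factor $p$ of $t$. Left factors of high elements are high. By Proposition 3(b), $1$ is high. By Proposition 3(a) and (b),

$$t\text{ is high and }\ell(mt\sigma)\ge k-d\ \Longrightarrow\ t\sigma\text{ is high}.\tag{2}$$

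We claim that every element of $D$ equals $mt$ for some high $t$. By (2), this holds for $n_0$, and the property passes from $n$ to $n\sigma$ within $D$. It remains to pass backward along an edge. Let $n,n\sigma\in D$ and $n\sigma=mt$ with $t$ high. Proposition 3(a) leaves two cases.

*Case 1.* $n=mz$ and $t=z\sigma$. Then $z$ is high, as required.

*Case 2.* $m=nz$ and $[\sigma]=zt$. Then $\ell(n\sigma)\le\ell(m)+K=k-1$, contradicting $n\sigma\in D$.

Since $D$ is connected, the claim follows.

An element of $\operatorname{bag}(D)$ is therefore $mt\tau$ with $t$ high. Let $w$ be a geodesic for it, so $|w|\le k+d$. By Proposition 3(c), we can write $w=w_1w_2$ with $[w_1]=ms\in m\Sigma^{\le K}$, where $s$ is a left factor of $t\tau$.

If $s$ is a left factor of $t$, then $|w_1|\ge k-d-K$, so $|w_2|\le2d+K=3K+2$. Otherwise $s=tp$ for a left factor $p$ of $[\tau]$, and Proposition 3(b) gives $|w|\le|w_1|+K$. In both cases $[w]\in m\Sigma^{\le C}$. ∎

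Let $\approx$ be the least equivalence relation on $\Sigma^*$ such that

$$vs\approx vs'\quad\text{whenever }s,s'\in\Sigma^{\le2C}\text{ and }vs\sim vs'.$$

It is contained in $\sim$, and each generating step changes only a bounded suffix.

**Proposition 5.** There is a map $h:M\to\Sigma^*$ such that $h(1)=\varepsilon$, $[h(m)]=m$, and $h(m)\sigma\approx h(m\sigma)$ for all $m$ and $\sigma$.

*Proof.* We assign a string $a(D)$ to each region so that $\operatorname{bag}(D)\subseteq[a(D)]\Sigma^{\le C}$. For the $0$-region take $\varepsilon$. Otherwise take a representative in $a(D^-)\Sigma^{\le C}$ of the element supplied by Proposition 4.

A *$D$-name* of $n$ is a representative of $n$ in $a(D)\Sigma^{\le C}$. Every element of $\operatorname{bag}(D)$ has one. All $D$-names of an element are $\approx$-equivalent. They are also equivalent to its $D^-$-names, because all these names lie in $a(D^-)\Sigma^{\le2C}$.

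Let $D(n)$ be the region of index $d\lfloor\ell(n)/d\rfloor$ that contains $n$. Let $h(n)$ be a shortest $D(n)$-name of $n$.

We claim that if $n\in\operatorname{bag}(D)$, then every $D$-name of $n$ is equivalent to $h(n)$. Use induction on the index $k$ of $D$. If $\ell(n)\ge k$, then $n\in D$ and $\ell(n)\le k+d$. So $D$ is $D(n)$ or $D(n)^-$, and the claim holds. If $\ell(n)<k$, then $n\in\operatorname{bag}(D^-)$, and the induction hypothesis applies.

Finally, $m\sigma\in\operatorname{bag}(D(m))$ and $h(m)\sigma\in a(D(m))\Sigma^{\le C+1}$. Hence $h(m)\sigma$ is equivalent to a $D(m)$-name of $m\sigma$, and therefore to $h(m\sigma)$. ∎

The next proof uses the bounded-delay technique for two-tape automata [13].

**Proposition 6.** For $s,s'\in\Sigma^{\le2C}$, the language $R=\{v:vs\sim vs'\}$ is effectively regular.

*Proof.* The following two-tape automaton recognizes $\sim$. It guesses a common observation one symbol at a time. For each tape, it guesses the next event $\sigma$ and simulates an automaton for $\Phi(\sigma)$. It reads $\sigma$ from the tape when that report is complete. Each transition reads at most one event.

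Let $i$ and $j$ count the events read from the two tapes. Call a run *tame* if it consists of an initial part in which $|i-j|\le K+1$, followed by at most $4C+2$ segments that each read from only one tape.

The set $R'$ of all $v$ such that $(vs,vs')$ has a tame accepting run is effectively regular. Indeed, a nondeterministic automaton reading $v$ can keep $s$ and $s'$ in its finite control, and simulate the initial part with a buffer of $K+1$ events. It then guesses the states at the ends of the remaining segments. It checks the segments of the first tape and those of the second tape in parallel on the remaining input.

Now let $v=\sigma_1\cdots\sigma_n$ be a geodesic in $R$, and consider an accepting run on $(vs,vs')$. Suppose the first tape has just read its $i$th event, with $i\le n$ and $j<n$. The observation guessed so far lies in $\Phi(\sigma_1\cdots\sigma_i)$. It is also a string of $\Phi(\sigma_1\cdots\sigma_j)$ followed by a prefix of a string of $\Phi(\sigma_{j+1})$. By (1),

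$$[\sigma_1\cdots\sigma_i]=[\sigma_1\cdots\sigma_j]\,p$$

for a left factor $p$ of $[\sigma_{j+1}]$. Proposition 3(b) gives $j+1\le i+K$. The same holds with the tapes exchanged. Thus, while $i,j<n$, a tape that is more than $K$ events behind cannot read.

Consider the first moment at which $|i-j|=K+1$ or $\max(i,j)=n$. From then until $\max(i,j)=n$, only the leading tape reads. Afterward, that tape reads at most $2C$ further events. The run is therefore tame.

So $R'\subseteq R$, and $R'$ contains every geodesic in $R$. Since $R$ is a union of classes, $R=\operatorname{sat}(R')$. ∎

We use Rabin's tree and basis theorems [14] in the following form. Given a monadic second-order (MSO) formula with free set variables over the tree $(\Sigma^*,(v\mapsto v\sigma)_{\sigma\in\Sigma})$, one can decide whether some sets satisfy it. If so, one can compute regular sets that satisfy it.

Regular languages are MSO-definable in this tree. So is reachability along definable labeled edges by a path whose label lies in a given regular language. By Proposition 6, $\approx$ is therefore effectively definable.

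**Theorem 2 (Synthesis of a Nonblocking Supervisor).** Under a transitive plain repertoire, the NRP is decidable. Every solvable instance has a finite-state solution, and one can be computed.

*Proof.* *Step 1.* Call $N\subseteq\Sigma^*$ a *chart* if the following hold.

1. $\varepsilon\in N$, and for each $v\in N$ and $\sigma\in\Sigma$, exactly one element of $N$ is $\approx$-equivalent to $v\sigma$. Denote it by $v\cdot\sigma$, and extend this action to strings.
2. Every element of $N$ equals $\varepsilon\cdot w$ for some $w$.
3. $v\cdot u=v\cdot\sigma$ whenever $v\in N$, $\sigma\in\Sigma$, and $u\sim\sigma$.

These conditions are MSO-definable, since $\approx$ is definable and each $[\sigma]$ is regular. By Proposition 5, $h(M)$ is a chart, with $h(m)\cdot w=h(mw)$.

In every chart, $\varepsilon\cdot w\sim w$ by induction on $|w|$. By condition 3 and Proposition 3(d), $w\sim w'$ implies $\varepsilon\cdot w=\varepsilon\cdot w'$. Together with condition 2, these facts give

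$$\{w:\varepsilon\cdot w\in N'\}=\operatorname{sat}(N')\qquad\text{for all }N'\subseteq N.\tag{3}$$

*Step 2.* Given a chart $N$ and subsets $N_\sigma\subseteq N$, form a graph on $N\times X$. It has an edge

$$(v,x)\xrightarrow{\sigma}(v\cdot\sigma,\xi(x,\sigma))$$

whenever $\xi(x,\sigma)$ is defined and either $\sigma\in U$ or $v\in N_\sigma$. By (3), the labels of the paths from $(\varepsilon,x_0)$ form the language

$$J=\operatorname{gen}\big((\operatorname{sat}(N_\sigma))_{\sigma\in\Sigma}\big).\tag{4}$$

Let $\Psi(N,(N_\sigma))$ state that $N$ is a chart, that each $N_\sigma\subseteq N$, and that:

- $\varepsilon\cdot w\in N_\sigma$ whenever $w\sigma\in J_r$ and $\sigma\notin U$;
- no path from $(\varepsilon,x_0)$ has its label outside $J_a^0$;
- every vertex reachable from $(\varepsilon,x_0)$ can reach $N\times X_m$.

A subset of $N\times X$ is a tuple of $|X|$ subsets of $N$, so $\Psi$ is effectively an MSO formula. The three items express $J_r\subseteq J$, $J\subseteq J_a^0$, and $J=\overline{J\cap L_m(G)}$.

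*Step 3.* Suppose that $\Psi$ is satisfiable. Compute regular sets that satisfy it. The language (4) is then effectively regular and satisfies (C) and (A). It satisfies (O) because each $\operatorname{sat}(N_\sigma)$ is a union of classes. Proposition 2 yields a finite-state solution.

Conversely, let $J$ be the language of a solution, and put $W_\sigma=\operatorname{sat}(\{w:w\sigma\in J\})$. By Propositions 1 and 2, $J=\operatorname{gen}(W)$ and $J\subseteq J_a^0$. Take $N=h(M)$ and $N_\sigma=N\cap W_\sigma$. Then $\operatorname{sat}(N_\sigma)=W_\sigma$, so $\Psi$ holds. ∎

## V. Checking the Existence of Supervisors

We now show that transitivity is necessary for decidability. We begin with the repertoire $\mathbb A_0$ given by

$$A_0=\{0\},\qquad A_1=\{1\},\qquad A_\diamond=\{0,1,\diamond\}.$$

Our plants are built from the following data:

- finite alphabets $B$ and $Z$, and a nonempty set $B_f\subseteq B$;
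- a reflexive, symmetric, length-preserving relation $\rho$ on $Z^+$ that is regular as a language over $Z\times Z$;
- sets $\operatorname{Start}(t)\subseteq Z^{|t|}$ for $t\in B^+$, such that $\{(t,x):x\in\operatorname{Start}(t)\}$ is regular over $B\times Z$;
- a regular set $\operatorname{Rej}\subseteq Z^+$ disjoint from every $\operatorname{Start}(t)$.

A *component* is a class of the transitive closure of $\rho$. Call $t$ *safe* if no component meets both $\operatorname{Start}(t)$ and $\operatorname{Rej}$.

A *pattern* of size $n$ is a string $\beta=\beta_1\cdots\beta_n$ over $\{0,1,\diamond\}$, with $|\beta_i|=2|Z|$ and at most one $\diamond$ in total. Its *resolutions* are obtained by replacing $\diamond$, if present, by $0$ or $1$. Two patterns are confusable exactly when they share a resolution. Any two patterns of the same size are joined by a chain of confusable patterns.

The first halves of the $\beta_i$ form track 1, and the second halves form track 2. Encode the letters of $Z$ by unit vectors of $|Z|$ bits, and a blank by the zero vector.

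A pattern without $\diamond$ is *good* if it is obtained by writing a pair $(x,x')\in\rho$ on the two tracks and then blanking any number of letters on one track. Its *color* is the component of a track without blanks; this is well defined. A pattern with $\diamond$ is good if both resolutions are good. Let $\hat x$ be the good pattern with $x$ on both tracks.

**Proposition 7.** The resolutions of a good pattern have the same color, which we call its color. Two good patterns are joined by a chain of confusable good patterns if and only if they have the same color.

*Proof.* Suppose two good patterns without $\diamond$ differ in one bit. Distinct unit vectors differ in two bits, so one of the patterns has a blank at that place. Its other track has no blanks and is shared by both patterns. Their colors therefore agree. This proves the first assertion and the "only if" part.

For the converse, a good pattern is confusable with its resolutions. Moreover, two good patterns without $\diamond$ that differ in one bit are joined through the pattern with $\diamond$ at that bit. Write $\bot$ for a blank track. Blanking letters one at a time joins any good pattern to $(x,\bot)$ or $(\bot,x)$, for some $x$ in its color. For $(x,x')\in\rho$, filling or blanking letters one at a time joins

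$$(x,\bot),\quad(x,x'),\quad(\bot,x'),\quad(x',x'),\quad(x',\bot).$$

These chains connect all good patterns of one color. ∎

For $t=b_1\cdots b_n\in B^*$ and a pattern $\beta$ of size $n$, put $\langle\beta,t\rangle=\beta_1b_1\cdots\beta_nb_n$. The plant has events $\{0,1,\diamond,e,c\}\cup B$. All are observable, the controllable ones are $B\cup\{c\}$, and $\Sigma_c^a=\emptyset$. With $t$ ranging over $B^*B_f$, define

$$
\begin{aligned}
E&=\{\langle\beta,t\rangle e:\beta\text{ is a pattern}\},\\
I&=\{\langle\hat x,t\rangle e:x\in\operatorname{Start}(t)\},\\
F&=\{\langle\beta,t\rangle ec:\beta\text{ is good}\},\\
L(G)&=\overline{E\cup F},\qquad L_m(G)=(E-I)\cup F,\\
J_a&=L(G)-\{\langle\hat x,t\rangle ec:x\in\operatorname{Rej}\},\qquad J_1=\overline{E\cup Ic}.
\end{aligned}
$$

These languages are effectively regular, $G$ can be taken trim, and $J_1\subseteq J_a$.

Let $Y\subseteq B^*$ be nonempty and closed. For each $t\in Y\cap B^*B_f$, let $V_t\subseteq Z^{|t|}$ be a union of components. Define $J(Y,V)$ to consist of the strings of $L(G)$ whose $B$-subsequence $t$ lies in $Y$ and which, if they end in $c$, have a pattern whose color is contained in $V_t$.

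**Proposition 8.** The languages of deterministic supervisors for $G$ are exactly the languages $J(Y,V)$. Furthermore:

- **(a)** $J(Y,V)\subseteq J_a$ if and only if every $V_t$ avoids $\operatorname{Rej}$.
- **(b)** $J_1\subseteq J(Y,V)$ if and only if $Y=B^*$ and every $V_t$ contains $\operatorname{Start}(t)$.
- **(c)** $J(Y,V)$ is nonblocking if and only if every $V_t$ contains $\operatorname{Start}(t)$ and every string of $Y$ has a proper extension in $Y\cap B^*B_f$.

*Proof.* Each $J(Y,V)$ is closed and satisfies (C). Confusable strings have the same $B$-subsequence, and confusable good patterns have the same color. Hence (O) holds too.

Conversely, let a nonempty closed $J$ satisfy (C) and (O), and let $Y$ be the set of its $B$-subsequences. We show by induction that $J$ contains all $\langle\beta,t\rangle$ with $t\in Y$. This is clear for $t=\varepsilon$.

Suppose $tb\in Y$. By induction and (C), $J$ contains every $\langle\beta,t\rangle\beta'$ such that $\beta\beta'$ is a pattern of size $|t|+1$. These strings are connected under $\sim$. Each can be followed by $b$ in $L(G)$, and one can be followed by $b$ in $J$. By (O), all can.

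By (C), $J$ therefore contains every string of $L(G)$ that has its $B$-subsequence in $Y$ and does not end in $c$. By (O) and Proposition 7, for each $t$ the event $c$ is allowed for all or none of the good patterns of a color. Thus $J=J(Y,V)$ for some $V$.

Parts (a) and (b) follow from the definitions. For necessity in (c), a string in $I$ is unmarked and can only be continued by $c$. Also, for $t\in Y$, a marked extension of $\langle0\cdots0,t\rangle0$ must properly extend $t$ to a string of $B^*B_f$.

For sufficiency, a string ending in $e$ or $c$ is marked, or becomes marked after an allowed $c$. Any other string can be continued along the assumed extension, using zeros for the missing bits, and then by $e$ and, if necessary, $c$. ∎

We need one further known result [15]. It is $\Sigma^1_1$-complete to decide whether a nondeterministic Turing machine has a computation from the blank tape that enters its start state infinitely often.

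**Theorem 3 (Nontransitive Repertoires).** Fix any nontransitive repertoire. For plants under it:

- **(a)** The DRP is $\Pi^0_1$-complete.
- **(b)** The NRP is $\Sigma^1_1$-complete, even when $J_r=\{\varepsilon\}$.
- **(c)** For either problem, the existence of a finite-state solution is $\Sigma^0_1$-complete.

The lower bounds hold with all events observable and $\Sigma_c^a=\emptyset$.

*Proof.* We first give the upper bounds. By Theorem 1, the DRP asks whether a decidable inclusion holds for every $k$. By Proposition 2, the NRP asks for a language satisfying an arithmetical condition. For (c), enumerate the nonempty closed regular $J\subseteq L(G)$. Test $T(J)=J$ and $J_r\subseteq J\subseteq J_a^0$, and nonblockingness if required.

Steps 1–3 prove the lower bounds for $\mathbb A_0$. Step 4 transfers them to the given repertoire.

*Step 1.* Take a deterministic linear bounded automaton over $B$ that halts on every input and starts in a nonhalting state. Encode its configurations on inputs of length $n$ by strings in $Z^n$. Let $\rho$ be the reflexive symmetric closure of its step relation. Let $\operatorname{Start}(t)$ consist of the initial configuration on $t$, and let $\operatorname{Rej}$ consist of the rejecting halting configurations.

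The step relation is a partial function, so two strings share a component exactly when they have a common descendant. Thus $t$ is safe exactly when it is accepted.

Given a Turing machine, take $B=B_f=\{b\}$, and let the automaton accept $b^n$ when the machine does not halt within $n$ steps. By Proposition 8(a) and (b), the DRP with $J_r=J_1$ is solvable exactly when all $b^n$ are safe. This means that the machine never halts, which proves (a).

*Step 2.* Given a nondeterministic Turing machine, let $B$ be its set of instructions. Let $B_f$ contain those that enter the start state; we may assume there is one. Use the construction of Step 1 with an automaton that accepts $t$ when $t$ is executable from the blank tape. This takes linear space.

By Proposition 8(a) and (c), the NRP with $J_r=\{\varepsilon\}$ is solvable exactly when there is a nonempty closed $Y$ with two properties: all strings of $Y\cap B^*B_f$ are executable, and every string of $Y$ has a proper extension in $Y\cap B^*B_f$.

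Repeated extension in such a $Y$ gives a computation that enters the start state infinitely often. Conversely, the prefixes of such a computation form such a $Y$. This proves (b).

*Step 3.* Take $B=B_f=\{b\}$ and $J_r=J_1$, and mark all plant states, so that the two problems coincide. Write $V=\bigcup_tV_t$. If $J(B^*,V)$ is regular, then so is $V$, as its inverse image under $x\mapsto\langle\hat x,b^{|x|}\rangle ec$. The converse holds because a color can be read from a track without blanks.

Hence a finite-state solution exists exactly when some regular union of components contains all start strings and avoids $\operatorname{Rej}$. We defeat regularity with a pair of counters; a similar device appears in [16].

Take a deterministic Turing machine with a one-way infinite tape and initial configuration $\kappa_0$. Write configurations so that each step $\kappa\to\kappa'$ also appends one blank cell, giving $|\kappa'|=|\kappa|+1$. With new symbols $\mathsf p,\mathsf q,\square$, let $\rho$ be the reflexive symmetric closure of the moves

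$$\kappa\,\mathsf p^i\mathsf q^j\square^{k+3}\longrightarrow\kappa'\,\mathsf p^{i+1}\mathsf q^{j+1}\square^k\qquad(i,j,k\ge0).$$

This relation is length-preserving and regular. Put $\operatorname{Start}(b^n)=\kappa_0\square^*\cap Z^n$ and $\operatorname{Rej}=\kappa_0\mathsf p^+\square^*$.

Suppose the machine halts after $r$ steps. Let $V$ consist of all $\kappa\,\mathsf p^j\mathsf q^j\square^k$ such that $j\le r$, $|\kappa|=|\kappa_0|+j$, and the machine halts from $\kappa$ after exactly $r-j$ steps. This set is closed under moves in both directions, contains the start strings, and avoids $\operatorname{Rej}$. It is a finite union of sets $x\square^*$, so it is regular.

Suppose instead that the machine runs through $\kappa_0,\kappa_1,\dots$ forever. Any union of components containing the start strings contains $\kappa_n\mathsf p^n\mathsf q^n$ for all $n$. If it is regular, pumping shows that it contains $\kappa_n\mathsf p^{n+i}\mathsf q^n$ for some $n$ and some $i>0$. That string is in the component of $\kappa_0\mathsf p^i\square^{3n}\in\operatorname{Rej}$. This proves (c).

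*Step 4.* In the given repertoire, choose $u_0\sim u_\diamond\sim u_1$ with $u_0\not\sim u_1$. These three strings are distinct. Take $B$, $e$, $c$, and a new observable event $\#$ outside $\Lambda$. Make $\Lambda\cup\{\#\}$ uncontrollable. Define a morphism by

$$\varphi(a)=u_a\#\quad\text{for }a\in\{0,1,\diamond\},\qquad\varphi(a)=a\quad\text{otherwise}.$$

The images of the events form a prefix code. By the block rule, $\varphi(w)\sim\varphi(w')$ exactly when $w\sim w'$ under $\mathbb A_0$.

Let the new plant generate $\overline{\varphi(L(G))}$ and mark $\varphi(L_m(G))$. Take the bounds $\overline{\varphi(J_r)}$ and $\overline{\varphi(J_a)}$.

The code word of an uncontrollable event consists of uncontrollable events, while a controllable event is its own code word. Hence $J\mapsto\overline{\varphi(J)}$ is a bijection between the nonempty closed languages satisfying (C) in the two plants, with inverse $\varphi^{-1}$. In both directions it preserves the bounds, regularity, and nonblockingness.

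Given (C), condition (O) concerns only controllable events, and these occur only after complete code words. Thus (O) is preserved in both directions too. All three reductions therefore carry over. ∎

Note that under $\mathbb A_0$, each string of the constructed plants contains at most one attackable event. A single altered reading per run already causes all three forms of undecidability.

Theorems 1–3 together give the classification.

**Theorem 4 (Dichotomy).** For every fixed repertoire, the DRP is decidable if and only if the repertoire is transitive. For every fixed plain repertoire, the NRP is decidable if and only if the repertoire is transitive. Both statements remain true if only finite-state supervisors are allowed.

**Corollary 1.** Under every nontransitive repertoire, some instance of the NRP has a solution but no computable solution.

*Proof.* A computable deterministic supervisor has a decidable language, because one observation of each string suffices to determine which events may follow it. Having a decidable solution language is an arithmetical property of an instance. By Theorem 3(b), solvability is not arithmetical. ∎

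## VI. An Illustrative Example

A robot enters, uncontrollably, a left lane $0$, a middle lane $\diamond$, or a right lane $1$. It may then pass a gate by the controllable event $c$. Passing is required in the left lane and forbidden in the right lane:

$$L(G)=\overline{\{0c,\ {\diamond}c,\ 1c\}},\qquad J_r=\overline{\{0c\}},\qquad J_a=L(G)-\{1c\}.$$

Under $\mathbb A_0$, the supervisor that enables $c$ only after observing $0$ satisfies $J_r\subseteq L_r\subseteq L_a\subseteq J_a$. However, ${\diamond}c\in T(J_r)$ and $1c\in T^2(J_r)$, so no deterministic supervisor exists. If $A_\diamond$ is reduced to $\{0,\diamond\}$, then $T(J_r)=J_a$ is a solution language.

For attacks of this kind, transitivity can be checked on single events.

**Proposition 9.** If $A_\sigma\subseteq\Lambda\cup\{\varepsilon\}$ for all $\sigma$, then the repertoire is transitive if and only if $\sim$ is transitive on $\Lambda\cup\{\varepsilon\}$.

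*Proof.* Necessity is clear. For sufficiency, let $\mu(w)$ list the classes of the events of $w$, omitting the class of $\varepsilon$. Events with a common report lie in one class, so any observation of $w$ determines $\mu(w)$. Conversely, if $\mu(w)=\mu(w')$, the two strings can be padded with $\varepsilon$ so that corresponding entries are confusable. Hence $w\sim w'$ exactly when $\mu(w)=\mu(w')$. ∎

Table I applies Theorem 4 to $\Lambda=\{a,b\}$ with $A_b=\{b\}$. All the listed repertoires are plain. In each undecidable row, the two ends of the displayed chain are not confusable.

**Table I. Classification of some attacks**

| Attack | $A_a$ | Confusability | DRP and NRP |
|---|---|---|---|
| Deletion | $\{a,\varepsilon\}$ | equal after erasing $a$ | decidable |
| Replacement | $\{a,b\}$ | equal length | decidable |
| Deletion or replacement | $\{a,b,\varepsilon\}$ | $\varepsilon\sim a\sim b$ | undecidable |
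| One insertion | $\{a,ab\}$ | $a\sim ab\sim abb$ | undecidable |
| One repetition | $\{a,aa\}$ | $a\sim aa\sim aaa$ | undecidable |
| Unlimited repetition | $a^+$ | equal after collapsing each run of $a$ | decidable |
| All-out | $\Lambda^*$ | $\varepsilon\sim a\sim b$ | undecidable |

Decidability is thus not monotone in the attacker's power. Also, unlimited repetition gives $a\sim aa$ and $a\not\sim\varepsilon$. No observation mask has this property, so Theorem 2 goes beyond conventional partial observation.

## VII. Conclusions

This paper extends the exact-language theorems of [8] to required and legal bounds. (1) Deterministic range control has a necessary and sufficient existence condition, and for a fixed repertoire it is decidable exactly when confusability is transitive. (2) For plain repertoires, nonblocking range control has the same boundary, and finite-state supervisors suffice on its decidable side. (3) Under every nontransitive repertoire, both problems are undecidable even for finite-state supervisors, and some solvable nonblocking instances have no computable solution.

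We have not classified the NRP for transitive repertoires that are not plain, determined its exact complexity in the decidable cases, or given a transitivity test for general repertoires.
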